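# The Number of Features Needed to Linearize Sparse Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level sets of all Bayesian networks with $n$ nodes and in-degree $\Delta$ become half-spaces in one common feature space of dimension $O(n^{\Delta+1})$. Janzing and Herrmann (2003) derived their bounds on the VC dimension from this fact.

We show that no choice of features is substantially better. For fixed $\Delta$ and bounded alphabets, every such space has dimension $\Omega(n^{\Delta+1}/(\log n)^{3\Delta+2})$. This holds even if the order of the variables is known, the graphs have only polylogarithmically many arrows, and the measures are almost uniform. Forster's spectral bound, applied to parities, gives half of this exponent. We reach the full exponent by a new lower bound on the sign rank of products of threshold functions. For binary variables and $\Delta=1$ the minimal dimension is exactly $1+n+\binom n2$.

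The VC dimension itself is only $\Delta n\log_2 n+O(n\log\log n)$. Hence the bounds of Janzing and Herrmann can be improved by a factor of almost $n^\Delta$, but their method can gain at most logarithmic factors.

## 1. Bayesian networks and their linear representation

Let $X_1,\dots,X_n$ be random variables, where $X_j$ takes values in a set $\Omega_j$ of size $m_j$ with $2\le m_j\le m$. Put $\Omega:=\Omega_1\times\dots\times\Omega_n$. A measure $P$ on $\Omega$ is Markovian relative to a directed acyclic graph $G$ if
$$P(\mathbf x)=\prod_{j=1}^n P(x_j\,|\,\mathbf p_j),\tag{1}$$
where $\mathbf p_j$ lists the values of the parents of $X_j$. The integers $m$ and $\Delta\ge1$ are fixed, and the constants in asymptotic statements may depend on them. We write $[k]:=\{1,\dots,k\}$.

**Definition 1.** $\mathcal P_\Delta$ consists of the measures that factorize as in (1) for a graph in which each node has at most $\Delta$ parents. Its subset $\hat{\mathcal P}_\Delta$ is obtained by admitting only arrows $X_i\to X_j$ with $i<j$.

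Statistical learning theory measures the size of such a family through its *level sets* $\{\mathbf x:P(\mathbf x)\ge\mu\}$, $\mu\in\mathbb R$. We compare two numbers attached to them.

**Definition 2.** The *VC dimension* $h(\mathcal P)$ of a family $\mathcal P$ is the largest size of a subset of $\Omega$ that is shattered by the level sets of its members. The *linear dimension* $d(\mathcal P)$ is the least $d$ for which there are feature vectors $c^{\mathbf x}\in\mathbb R^d$, $\mathbf x\in\Omega$, with the following property: for each level set $L$ there is an $f\in\mathbb R^d$ such that $\langle c^{\mathbf x}|f\rangle$ is positive on $L$ and negative outside $L$.

The features are arbitrary and need not reproduce any probabilities. Allowing affine or closed half-spaces would change $d(\mathcal P)$ by at most one. The *sign rank* of a matrix with entries $\pm1$ is the least rank of a real matrix with these signs. Thus $d(\mathcal P)$ is the sign rank of the membership matrix of the level sets. Since half-spaces through the origin of $\mathbb R^d$ have VC dimension $d$, we have $h(\mathcal P)\le d(\mathcal P)$.

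The argument of Janzing and Herrmann (2003, Theorems 6–8) is in effect a bound on $d$. Let $V_G$ be the vector space of all functions $\sum_j f_j(x_j,\mathbf p_j)$. It contains the constants, and it contains $\ln P$ whenever $P$ is positive and satisfies (1). Zeros do no harm: one can choose $\mu$ different from all values of $P$ and then perturb the transition probabilities without changing the level set. So every level set is $\{F>0\}$ for some $F\in V_G$ without zeros. All spaces $V_G$ lie in the span of the functions of $\Delta+1$ variables, and for $n>\Delta$ this gives
$$h(\mathcal P_\Delta)\le d(\mathcal P_\Delta)\le\binom n{\Delta+1}m^{\Delta+1}.\tag{2}$$

A single network involves at most $n$ of the $\binom n{\Delta+1}$ sets of variables. One might therefore expect that better features could shorten the representation considerably. Our main result is that they cannot:
$$d(\mathcal P_\Delta)\ \ge\ d(\hat{\mathcal P}_\Delta)\ \ge\ \mathrm{const}\cdot\frac{n^{\Delta+1}}{(\log n)^{3\Delta+2}}.$$
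Almost all of the loss in (2) occurs in the first inequality.

The closest earlier work is that of Nakamura et al. (2005). They study the linear dimension of classifiers defined by binary networks on a *given* graph and determine it up to a factor of 2. For an unknown graph, Canonne et al. (2017) and Brustle et al. (2020) show that nearly linearly many samples suffice for learning in total variation, but this says nothing about features. Indeed, the sign rank of a general class can far exceed its VC dimension (Ben-David et al., 2002; Alon et al., 2016).

The standard tool for lower bounds is the theorem of Forster (2002): an $R\times C$ sign matrix $A$ has sign rank at least $\sqrt{RC}/\|A\|$, where $\|A\|$ is the operator norm. Parities of $\Delta+1$ binary variables are level sets and are mutually orthogonal, so the theorem yields $d(\hat{\mathcal P}_\Delta)\ge\binom n{\Delta+1}^{1/2}$. The same square root appears in the extension of Razborov and Sherstov (2010). Hatami et al. (2022) and Frick et al. (2026) discuss the available methods and their limitations. Our task is to remove the square root.

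Section 2 determines the VC dimension by elementary means. Section 3 gives the exact linear dimension for in-degree one. Section 4 prepares three tools, which Section 5 combines into a lower bound on sign rank. Section 6 transfers this bound to Bayesian networks.

## 2. The VC dimension when the graph is unknown

**Theorem 3.** Both $h(\hat{\mathcal P}_\Delta)$ and $h(\mathcal P_\Delta)$ are $\Delta n\log_2n+O(n\log\log n)$.

*Proof.* There are at most $n^{\Delta n}$ graphs, and each $V_G$ has dimension at most $N:=nm^{\Delta+1}$. If $h\ge N$ points are shattered, the Sauer–Shelah lemma gives $2^h\le n^{\Delta n}(eh/N)^N$. With $t:=h/N$ and $a:=\Delta m^{-\Delta-1}\log_2n$ this reads $t\le a+\log_2(et)$. Since $\log_2(et)\le t/2+2$, we get $t\le 2a+4$, and then $t\le a+O(\log\log n)$. This is the upper bound.

For the lower bound we use only two values, $0$ and $1$, of each variable. Let $n$ be large, $p:=\lfloor\log_2(n/\log_2n)\rfloor$ and $n_0:=\Delta2^p$. Label the first $n_0$ nodes by the pairs $(i,w)\in[\Delta]\times\{0,1\}^p$. For $j>n_0$, $i\in[\Delta]$ and $s\in[p]$, define a point $\mathbf x^{j,i,s}$: the variable $X_j$ is $1$, the node $(i,w)$ has the value $w_s$ for every $w$, and all other variables are $0$.

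Let labels $\chi(j,i,s)\in\{0,1\}$ be given. The first $n_0$ variables are taken to be independent fair bits. For $j>n_0$, give $X_j$ the $\Delta$ parents $(i,\chi(j,i,\cdot))$, $i\in[\Delta]$. Let $X_j$ be a fair bit if the sum of its parents is odd, and $0$ otherwise.

At $\mathbf x^{j,i,s}$ the sum of the parents of $X_j$ equals $\chi(j,i,s)$. So this point has probability at least $2^{-n}$ if its label is $1$, and probability $0$ otherwise. We have shattered $(n-n_0)\Delta p=\Delta n\log_2n-O(n\log\log n)$ points. ∎

Counting graphs, as in the first half of the proof, is a standard step in the sample size bounds cited above. Theorem 3 confirms, to leading order, the suggestion of Janzing and Herrmann that knowing the order of the variables matters little. It also shows that the bound $n2^{\Delta+1}$, which the example in their Section 5 uses for all graphs at once, fails for large $n$.

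## 3. The linear dimension of forests

For $\Delta=1$ and binary variables, the space behind (2) consists of the quadratic polynomials. Not one of its dimensions can be saved.

**Theorem 4.** For binary variables, $d(\hat{\mathcal P}_1)=d(\mathcal P_1)=1+n+\binom n2$.

*Proof.* Only the lower bound needs proof. Let $B_j$ be the set of those $\mathbf x\in\{0,1\}^n$ whose last nonzero entry is $x_j$. Put $\chi_0:=1$ and $\chi_i:=2x_i-1$. For signs $\epsilon_0,\dots,\epsilon_n$ and indices $0\le i_j<j$ consider
$$F(\mathbf x):=\epsilon_0+\sum_{j=1}^n3^j\epsilon_j\,x_j\,\chi_{i_j}(\mathbf x).\tag{3}$$
Its sign is $\epsilon_0$ at $\mathbf 0$ and $\epsilon_j\chi_{i_j}$ on $B_j$.

Let $P$ be proportional to $e^F$, and sum out $x_n,x_{n-1},\dots$ in turn. The sum over $x_j$ leaves a function of $x_{i_j}$, which is absorbed into the factor of node $i_j$. If $i_j=0$ it leaves a constant. Hence $P$ factorizes along the arrows $X_{i_j}\to X_j$, and $\{F>0\}$ is a level set of a measure in $\hat{\mathcal P}_1$.

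Now let features $c^{\mathbf x}\in\mathbb R^d$ for $\hat{\mathcal P}_1$ be given. For $\xi=(\xi_0,\dots,\xi_{j-1})\in\{\pm1\}^j$, take the point $\mathbf x\in B_j$ with $\chi_i(\mathbf x)=\xi_0\xi_i$ for all $i<j$, and put $w_j(\xi):=\xi_0c^{\mathbf x}$. Then $w_j(-\xi)=-w_j(\xi)$. If $f$ represents the level set belonging to (3), then $\langle w_j(\xi)|f\rangle$ has the sign $\epsilon_j\xi_{i_j}$.

For $\theta_j=(\theta_{j,0},\dots,\theta_{j,j-1})\in\mathbb R^j$ define
$$W_j(\theta_j):=\|\theta_j\|_\infty\,\mathbb E\,w_j(\xi),$$
where the $\xi_i$ are independent signs with means $\theta_{j,i}/\|\theta_j\|_\infty$, and $W_j(0):=0$. With a further coordinate $\theta_0\in\mathbb R$ we obtain a continuous odd map
$$W(\theta):=\theta_0c^{\mathbf 0}+\sum_{j=1}^nW_j(\theta_j)$$
from a space of dimension $1+n+\binom n2$ to $\mathbb R^d$.

Given $\theta\ne0$, let $i_j$ maximize $|\theta_{j,i}|$, let $\epsilon_j$ be the sign of $\theta_{j,i_j}$, and let $\epsilon_0$ be the sign of $\theta_0$. Zeros may receive either sign. Whenever $\theta_j\neq0$ we have $\xi_{i_j}=\epsilon_j$ with probability one. Thus $\langle W(\theta)|f\rangle>0$ for the corresponding $f$, and $W$ has no zero on the unit sphere. The Borsuk–Ulam theorem gives $d\ge1+n+\binom n2$. ∎

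The use of the Borsuk–Ulam theorem for sign rank is due to Hatami, Hosseini and Meng (2023) and was developed by Frick et al. (2026). Joining the spheres of the factors of a product class is an idea of Chornomaz et al. (2025).

This argument gains one dimension for each pair of nodes, because the features $\chi_i$ can be set independently on $B_j$. Products of several $\chi_i$ cannot be set independently, so larger in-degrees need a different approach.

## 4. Margins, isotropic position and relative entropy

A matrix has full rank if its diagonal dominates the other entries. To use this we must infer the *sizes* of inner products from their signs. The first lemma below forces some inner products to be small. The other two ensure that others are large. All three are variants of known facts, and we prove them in the form needed.

Let $q\ge1$ and $M:=2^q$. Put
$$\mathcal A:=\{0,\dots,M-1\}^{[q]\times\{0,1\}},\qquad\mathcal Z:=\{0,1\}^q\times\{0,\dots,M^2-1\}.$$
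For $\alpha\in\mathcal A$ and $z=(s,t)\in\mathcal Z$ define
$$\alpha(s):=\sum_{a=1}^q\alpha_{a,s_a},\qquad\ell_\alpha(z):=2\,(t-\alpha(s))-1,\qquad g(\alpha,z):=\operatorname{sgn}\ell_\alpha(z).$$
When $t$ is written in binary, $\ell_\alpha$ is an affine function of the $3q$ bits of $z$. Its values are odd integers, so it never vanishes.

A *critical pair* is a random pair $(\alpha,y)\in\mathcal A\times\mathcal Z$ generated as follows. Choose $\alpha$, $s$ and $\delta\in\{0,1\}$ independently and uniformly, and set $y:=(s,\alpha(s)+\delta)$. Then $g(\alpha,y)=2\delta-1$. We denote the distribution of $y$ by $\beta$. Since $s$ is uniform, $\beta$ gives no point a probability above $1/M$.

**Lemma 5.** Let $u$ and $v$ map $\mathcal A$ and $\mathcal Z$ into the unit ball of a Euclidean space. Then a critical pair satisfies
$$\big|\,\mathbb E\;g(\alpha,y)\,\langle u(\alpha)|v(y)\rangle\,\big|\le\sqrt{2/M}.$$

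*Proof.* Put $w(s,t):=\frac12\big(v(s,t+1)-v(s,t)\big)$, a vector of length at most $1$. After averaging over $\delta$, the expectation becomes $\mathbb E_\alpha\langle u(\alpha)|\,\mathbb E_s\,w(s,\alpha(s))\rangle$. By the Cauchy–Schwarz inequality its square is at most
$$\mathbb E_{s,s'}\,\mathbb E_\alpha\,\langle w(s,\alpha(s))\,|\,w(s',\alpha(s'))\rangle,$$
where $s'$ is an independent copy of $s$. The case $s=s'$ contributes at most $1/M$.

If $s_a\ne s'_a$, fix all entries of $\alpha$ except $\alpha_{a,0}$ and $\alpha_{a,1}$. Then $\alpha(s)$ and $\alpha(s')$ are independent, and each is uniform on $M$ consecutive integers. The average of $w(s,\cdot)$ over such an interval telescopes and has length at most $1/M$. The same holds for $s'$. The total is at most $1/M+1/M^2\le2/M$. ∎

That threshold functions can force exponentially small margins goes back to Goldmann et al. (1992), Buhrman et al. (2007) and Sherstov (2008); see also Hatami, Hosseini and Lovett (2020). The next lemma is a weighted form of the isotropic position of Forster (2002) and Barthe (1998).

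**Lemma 6.** Let $(v_z)$ be a finite family in $\mathbb R^d$ in which any $d$ vectors are linearly independent. Let $(p_z)$ be probabilities with sum $1$ and $p_z\le1/d^2$. Then there is an invertible matrix $B$ such that the vectors $\hat v_z:=Bv_z/\|Bv_z\|$ satisfy
$$\sum_zp_z\langle u|\hat v_z\rangle^2=\frac1d\qquad\text{for every unit vector }u.$$

*Proof.* We may assume $\|v_z\|=1$. Consider $\Phi(B):=\sum_zp_z\ln\|Bv_z\|$ on the matrices of determinant $1$. By compactness there is a $c\in(0,1]$ such that, for every unit vector $a$, at most $d-1$ of the vectors have $|\langle a|v_z\rangle|<c$.

Let $\sigma\ge1$ be the largest singular value of $B$, and take for $a$ a corresponding right singular vector. Then $\|Bv_z\|\ge c\sigma$ outside a set of weight $\pi\le(d-1)/d^2$. For all $z$ we have $\|Bv_z\|\ge\sigma^{-(d-1)}$. Hence
$$\Phi(B)\ge\ln c+(1-\pi d)\ln\sigma\ge\ln c+\tfrac1d\ln\sigma,$$
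and $\Phi$ attains its minimum at some $B$.

For a symmetric matrix $H$ with trace zero, the derivative of $\Phi(e^{tH}B)$ at $t=0$ is $\sum_zp_z\langle\hat v_z|H\hat v_z\rangle$, and it must vanish. Choose $H=uu^{\mathsf T}-\frac1d\mathrm{Id}$. ∎

The last lemma says that an average of this kind survives when a small random fraction of the coordinates is prescribed. The entropy argument is familiar from Raz (1998).

**Lemma 7.** Let $I$ be a finite set and $J\subset I$. Let $\mathbf z\in\mathcal Z^{I\times[T]}$ have independent entries with distribution $\beta$, and let $\phi$ be a function with $0\le\phi\le d$ and $\mathbb E\,\phi(\mathbf z)=1$. For $i\in J$ choose $\tau_i\in[T]$ uniformly and $y_i$ according to $\beta$, all independently. Let $\mathbf z'$ arise from $\mathbf z$ by replacing the entry at $(i,\tau_i)$ by $y_i$ for each $i\in J$. Then $\psi(\tau,y):=\mathbb E_{\mathbf z}\,\phi(\mathbf z')$ satisfies
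$$\Pr\big(\psi\le\tfrac12\big)\le\frac{7\ln d}{T}.$$

*Proof.* Let $Q_0$ be the distribution of $\mathbf z$, and let $Q$ have density $\phi$ with respect to $Q_0$. The relative entropy $D(Q\|Q_0)$ is at most $\ln d$. Let $D_\tau$ be the relative entropy between the marginals of $Q$ and $Q_0$ on the positions $\{(i,\tau_i):i\in J\}$. The density of the first marginal with respect to the second is $\psi(\tau,\cdot)$. Therefore $\mathbb E_y\psi=1$ and $D_\tau=\mathbb E_y\,\psi\ln\psi$.

Adding a common shift modulo $T$ to all $\tau_i$ produces $T$ disjoint sets of positions. Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates, and it does not increase under marginalization. So the $T$ corresponding values of $D_\tau$ have sum at most $\ln d$. Averaging over $\tau$ gives
$$\mathbb E\,(\psi\ln\psi-\psi+1)\le\frac{\ln d}T.$$
The integrand is non-negative, and for $\psi\le\frac12$ it is at least $(1-\ln2)/2>1/7$. The claim follows from Markov's inequality. ∎

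## 5. The sign rank of products of threshold functions

Let $\mathcal S$ be a family of $K\ge2$ distinct $k$-subsets of a finite set $I$. We define a sign matrix $A$.

- A column is an array $\mathbf z\in\mathcal Z^{I\times[T]}$. It contains $T$ blocks for each $i\in I$.
- A row consists of a set $S\in\mathcal S$ together with a block number $\tau_i\in[T]$ and weights $\alpha_i\in\mathcal A$ for each $i\in S$.

The entry of $A$ in this row and column is
$$\operatorname{sgn}\prod_{i\in S}\ell_{\alpha_i}(z_{i,\tau_i})=\prod_{i\in S}g(\alpha_i,z_{i,\tau_i}).\tag{4}$$

**Theorem 8.** If $T\ge28\ln K$ and $M\ge128K^4$, then the sign rank of $A$ is at least $K/2$.

*Proof.* Suppose that the entries of $A$ are the signs of the inner products of row vectors and column vectors in $\mathbb R^d$. We may assume $d\le K$.

*Normalization.* A small perturbation preserves all signs and makes any $d$ column vectors independent. Give the columns the product distribution with factors $\beta$. Its weights are at most $1/M\le1/d^2$, so Lemma 6 provides a matrix $B$. Apply $B$ to the column vectors and $(B^{\mathsf T})^{-1}$ to the row vectors, and scale all vectors to length $1$. The signs are unchanged, and the column vectors $v(\mathbf z)$ now satisfy
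$$\mathbb E_{\mathbf z}\langle u|v(\mathbf z)\rangle^2=1/d\qquad\text{for every unit vector }u.\tag{5}$$
All these vectors remain fixed from now on.

*A random choice of rows.* Independently for each $i\in I$, draw a critical pair $(\alpha_i,y_i)$ and an independent uniform $\tau_i\in[T]$. For $S\in\mathcal S$, let $u_S$ be the vector of the row $(S,(\tau_i,\alpha_i)_{i\in S})$.

Let $\mathbf z$ be a random column, independent of these choices. Form $\mathbf z^S$ from it by replacing the entry at $(i,\tau_i)$ by $y_i$ for every $i$ *outside* $S$. Averaging over $\mathbf z$ alone defines a random seminorm on $\mathbb R^d$:
$$\|u\|_S:=\mathbb E_{\mathbf z}\,|\langle u|v(\mathbf z^S)\rangle|.$$
We show that it is likely to be larger on $u_S$ than on all the other $u_{S'}$ together.

*The other rows are small.* Let $S'\ne S$ and pick $i\in S'\setminus S$. Fix all random variables, including $\mathbf z$, except the pair $(\alpha_i,y_i)$. Then $u_{S'}$ depends only on $\alpha_i$, and $v(\mathbf z^S)$ depends only on $y_i$. In the product (4) for this row and column, the factor with index $i$ is $g(\alpha_i,y_i)$ and the other factors are constant. Thus, with a constant sign,
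$$|\langle u_{S'}|v(\mathbf z^S)\rangle|=\pm\,g(\alpha_i,y_i)\,\langle u_{S'}|v(\mathbf z^S)\rangle.$$
Apply Lemma 5 and then average over the fixed variables. This gives $\mathbb E\|u_{S'}\|_S\le\sqrt{2/M}\le1/(8K^2)$. By Markov's inequality,
$$\Pr\Big(\sum_{S'\ne S}\|u_{S'}\|_S\ge\frac1{2d}\Big)\le\frac{2dK}{8K^2}\le\frac14.\tag{6}$$

*The row of $S$ is large.* Fix $(\tau_i,\alpha_i)_{i\in S}$, and with it $u_S$. By (5), the function $\phi(\mathbf z):=d\,\langle u_S|v(\mathbf z)\rangle^2$ has mean $1$, and its values lie in $[0,d]$. The variables $(\tau_i,y_i)_{i\notin S}$ are independent of what has been fixed, so Lemma 7 applies with $J=I\setminus S$. Inner products of unit vectors have modulus at most $1$, and hence
$$\|u_S\|_S\ge\mathbb E_{\mathbf z}\langle u_S|v(\mathbf z^S)\rangle^2=\psi/d.$$
It follows that
$$\Pr\Big(\|u_S\|_S\le\frac1{2d}\Big)\le\frac{7\ln d}T\le\frac14.\tag{7}$$

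*Linear independence.* Call $S$ *dominant* if $\|u_S\|_S>\sum_{S'\ne S}\|u_{S'}\|_S$. By (6) and (7), each $S$ is dominant with probability at least $1/2$. So there is an outcome with at least $K/2$ dominant sets.

Suppose that their vectors satisfy a non-trivial relation $\sum_{S'}a_{S'}u_{S'}=0$. Choose $S$ with $|a_S|$ maximal and solve for $u_S$. The triangle inequality gives $\|u_S\|_S\le\sum_{S'\ne S}\|u_{S'}\|_S$, a contradiction. Hence $\mathbb R^d$ contains at least $K/2$ linearly independent vectors. ∎

The selection of one block out of $T$ resembles the pattern matrices used by Razborov and Sherstov (2010). Here it has a different purpose. It hides from $u_S$ which blocks have been prescribed, and logarithmically many blocks suffice for this.

Theorem 8 also goes beyond the general form of Forster's method. That form states that a matrix of sign rank $d$ has, under each product distribution on rows and columns, realizations by unit vectors whose average margins $\mathbb E|\langle u|v\rangle|$ have supremum at least $1/d$ (Hatami et al., 2022).

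To see what it can give for $A$, put $b:=3q+1$. The rows with given $S$ and $(\tau_i)_{i\in S}$ form a matrix of sign rank at most $b^k$, and there are $KT^k$ such groups. Apply the statement to each group, take the orthogonal direct sum, and divide the column vectors by $\sqrt{KT^k}$. The supremum of the average margins of $A$ is therefore at least $1/(b^k\sqrt{KT^k})$. For fixed $k$ and $T,q=O(\log K)$, the average margin certifies no more than $\sqrt K$ times a power of $\log K$.

## 6. The linear dimension associated with graphs of given in-degree

It remains to find the matrix $A$ among the level sets of sparse networks. We expand the product in (4) and assign a separate node to each monomial.

**Theorem 9.** For every $\Delta\ge1$ there is a $c_\Delta>0$ such that, for all large $n$,
$$c_\Delta\,\frac{n^{\Delta+1}}{(\log n)^{3\Delta+2}}\ \le\ d(\hat{\mathcal P}_\Delta)\ \le\ d(\mathcal P_\Delta)\ \le\ \binom n{\Delta+1}m^{\Delta+1}.$$
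For any $\lambda<1/|\Omega|$, the lower bound holds already for the measures in $\hat{\mathcal P}_\Delta$ that satisfy $P\ge\lambda$ everywhere and whose graphs have $O((\log n)^{\Delta+1})$ arrows.

*Proof.* The upper bound is (2). For the lower bound put
$$k:=\Delta+1,\qquad T:=\lceil28k\ln n\rceil,\qquad q:=\lceil4k\log_2n\rceil+7,\qquad b:=3q+1.$$
Let $I$ be the disjoint union of sets $I_1,\dots,I_k$ with
$$|I_1|=\dots=|I_\Delta|=\Big\lfloor\frac n{kTb}\Big\rfloor,\qquad|I_k|=\Big\lfloor\frac n{kTb^k}\Big\rfloor.$$
Let $\mathcal S$ consist of the sets with exactly one element in each of $I_1,\dots,I_k$. Their number $K$ is of the order $n^{\Delta+1}/(\log n)^{3\Delta+2}$. For large $n$ we have $2\le K\le n^k$, so the hypotheses of Theorem 8 hold.

For $z\in\mathcal Z$, let $z[1],\dots,z[b]\in\{\pm1\}$ be the $3q$ bits of $z$ written as signs, followed by a constant $1$. Then $\ell_\alpha(z)=\sum_{a\le b}\hat\alpha[a]\,z[a]$ with integer coefficients $\hat\alpha[a]$.

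*The points.* Name two of the values of each variable $+1$ and $-1$. Put $\bar x_j:=x_j$ for these two values and $\bar x_j:=0$ for all others. Label the first variables by the triples
$$(i,\tau,a),\qquad i\in I_1\cup\dots\cup I_\Delta,\quad\tau\in[T],\quad a\in[b],$$
and the following ones by the triples
$$(i,\tau,\mathbf a),\qquad i\in I_k,\quad\tau\in[T],\quad\mathbf a=(a_1,\dots,a_k)\in[b]^k.$$
This uses at most $\Delta n/k+n/k=n$ variables. To a column $\mathbf z$ we assign a point $\mathbf x(\mathbf z)\in\Omega$. The variable $(i,\tau,a)$ takes the value $z_{i,\tau}[a]$, the variable $(i,\tau,\mathbf a)$ takes the value $z_{i,\tau}[a_k]$, and unused variables take the value $+1$.

*The networks.* Consider a row of $A$. For $r=1,\dots,k$ it specifies an element $i_r\in I_r$, a block number $\tau_r$ and weights $\alpha_r$. For each $\mathbf a\in[b]^k$, give the node $j=(i_k,\tau_k,\mathbf a)$ the $\Delta$ parents $(i_r,\tau_r,a_r)$, $r\le\Delta$, and the transition probabilities
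$$P(x_j|\mathbf p_j):=\frac1{m_j}\Big(1+\varepsilon\,\bar x_j\prod_{r=1}^{\Delta}\bar x_{(i_r,\tau_r,a_r)}\prod_{r=1}^k\hat\alpha_r[a_r]\Big).$$
They sum to $1$ because $\sum_{x_j}\bar x_j=0$, and they are positive for small $\varepsilon>0$. All other nodes have no parents and are uniform. The graph respects the order and has $\Delta b^k$ arrows. For small $\varepsilon$ we have $P\ge\lambda$.

Multiplying the transition probabilities, we obtain for $\varepsilon\to0$
$$|\Omega|\,P(\mathbf x(\mathbf z))=\prod_{\mathbf a\in[b]^k}\Big(1+\varepsilon\prod_{r=1}^k\hat\alpha_r[a_r]\,z_{i_r,\tau_r}[a_r]\Big)=1+\varepsilon\prod_{r=1}^k\ell_{\alpha_r}(z_{i_r,\tau_r})+O(\varepsilon^2).$$
The coefficient of $\varepsilon$ never vanishes, and there are finitely many columns. So for small $\varepsilon$ the point $\mathbf x(\mathbf z)$ lies in the level set $\{P\ge1/|\Omega|\}$ exactly when the entry (4) is $+1$.

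Any features for these level sets therefore realize $A$. By Theorem 8 their dimension is at least $K/2$. ∎

Thus the cut-off $\lambda$ that Janzing and Herrmann impose on their hypotheses does not help. The bound also holds for classifiers that compare two networks, as in Nakamura et al. (2005), once the graph is allowed to vary: take the uniform measure as the second network.

Restricting the shape of the graphs helps little as well. Give all sets $I_r$ the size of $I_k$, and give every block $b^k$ variables, so that each monomial also has its own copies of the parents. The graphs then consist of disjoint stars and isolated nodes. The same proof yields the order $n^{\Delta+1}/(\log n)^{(\Delta+1)(\Delta+2)}$.

Reading the coefficient of $\varepsilon$ as a polynomial in the variables $\bar x_j$ gives a statement that does not mention networks.

**Corollary 1.** Fix $k\ge2$. The threshold functions on $\{\pm1\}^n$ defined by polynomials of degree $k$ with $O((\log n)^k)$ monomials and integer coefficients of size $n^{O(1)}$ have sign rank $\Omega(n^k/(\log n)^{3k-1})$.

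In other words, the monomials of degree at most $k$ form an almost minimal system of features even for very sparse polynomials.

The following list collects our estimates. Each holds with or without a prescribed order of the variables.

- The VC dimension is $(1+o(1))\,\Delta n\log_2n$.
- For binary variables and $\Delta=1$, the linear dimension is $1+n+\binom n2$.
- For every fixed $\Delta$, the linear dimension is $n^{\Delta+1}$ up to a power of $\log n$.

## 7. Conclusions

We have determined how far the bounds of Janzing and Herrmann for an unknown graph can be improved. In their confidence term, the dimension $O(n^{\Delta+1})$ may be replaced by $(1+o(1))\Delta n\log_2n$, and no asymptotically smaller bound on the VC dimension is true. This gain cannot come from a better linear representation. Every feature space that is chosen before the graph and serves all networks of in-degree $\Delta$ has dimension $n^{\Delta+1-o(1)}$.

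We do not know whether the logarithmic factors in Theorem 9 can be removed for $\Delta\ge2$, as they can for $\Delta=1$. The dependence of the linear dimension on the alphabet size also remains open.
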